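# Regime durations in mixture autoregressive models based on Student's $t$–distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Student's $t$ mixture autoregressive model has no parameter for the duration of its regimes. We determine how long the regimes last when they are held fixed and the number $p$ of lags in the mixing weights and conditional variances grows. Three time scales appear. If the regimes share their conditional mean, volatility converges to a diffusion on the scale $p^2$. Otherwise a model with two regimes becomes a Markov switching model. If the intercepts differ but the autoregressive coefficients agree, regimes last for an explicit constant times $p^2(p/\log p)^{\nu/2}$ periods, where $\nu$ is the larger degrees of freedom parameter. In the corresponding Gaussian model they last exponentially long. If the autoregressive coefficients differ, durations are exponential in $p$, with an exponent that depends on these coefficients alone.

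## 1 Introduction

In a Markov switching autoregression (Hamilton, 1989) the expected duration of a regime can be read from the transition matrix. The Gaussian mixture autoregressions of Glasbey (2001) and Kalliovirta et al. (2015) have no such matrix, and neither has the Student's $t$ mixture autoregressive (StMAR) model of Meitz et al. (2018). In these models the probability of a regime depends on how well it explains the last $p$ observations. The stationary distribution of $p+1$ consecutive observations is then explicit, but the persistence of the regimes is not.

The order $p$ plays two roles. It is the length of the autoregressions, and it is the length of the window from which the regime and the conditional variance are determined. We separate the roles by fixing autoregressions of order $q$ and letting $p$ grow, with zero coefficients at the additional lags. The distribution of any given number of consecutive observations is then the same for all large $p$, so that $p$ acts only on persistence. We ask how long a regime lasts.

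One expects durations that are exponential in $p$, because a long window rarely looks as if it came from the wrong regime. For shifts in level this is true in the Gaussian model and false in the StMAR model. The conditional variance of a Student's $t$ autoregression wanders slowly, and occasionally it becomes large enough to hide the difference between the levels. We show that the critical variance is of order $p/\log p$ and obtain the durations with their exact constant. Autocorrelations cannot be hidden by a change of scale, and regimes with different autoregressive coefficients do last exponentially long.

Earlier results on the long-run behaviour of these models concern ergodicity or geometric ergodicity for fixed $p$ (Kalliovirta et al., 2015; Meitz et al., 2018; Virolainen, 2020). We know of none that gives the length of the regimes. The closest model elsewhere seems to be the random walk of Pinsky (2013), whose drift depends on its last $N$ steps and whose speed he finds as $N\to\infty$.

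Several of our ingredients are borrowed. The latent variable representation belongs to the approach of Pitt et al. (2002) and Pitt and Walker (2006). The diffusion in Theorem 1 is the one Nelson (1990) obtained from GARCH(1,1) models, and Jaisson and Rosenbaum (2015) give a related limit for nearly unstable Hawkes processes. The variance acts like the temperature in the simulated tempering of Marinari and Parisi (1992). Markov chain limits of metastable processes were derived from solutions of Poisson equations by Evans and Tabrizian (2016) and Rezakhanlou and Seo (2018), and we follow this idea. Their results concern reversible diffusions in a fixed dimension, whereas our chain is not reversible and its dimension grows.

We use the following notation. As in Meitz et al. (2018), $n_d(\boldsymbol\mu,\boldsymbol\Gamma)$ and $t_d(\boldsymbol\mu,\boldsymbol\Gamma,\nu)$ are the Gaussian and Student's $t$–distributions with mean $\boldsymbol\mu$ and *covariance* matrix $\boldsymbol\Gamma$. We write $\mathbf 1=(1,\dots,1)$ and $\imath=(1,0,\dots,0)$, and use one symbol for a distribution and its density. For a signed measure $\chi$, $\chi f=\int f\,d\chi$ and $\|\chi\|=\sup_{|f|\le1}|\chi f|$. All limits are taken as $p\to\infty$.

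## 2 Linear Student's $t$ autoregressions of high order

Fix $q\ge1$, $\varphi_0\in\mathbb R$, $\sigma^2>0$, $\nu>2$, and a polynomial $\varphi(z)=1-\sum_{i=1}^q\varphi_iz^i$ with no zeros in $|z|\le1$. Set $\mu=\varphi_0/\varphi(1)$ and $c=(\nu-2)\sigma^2$. For $p\ge q$, let $G$ be the covariance matrix of $p$ consecutive values of the stationary autoregression with this polynomial and unit error variance. Define

$$
Q(\boldsymbol y)=(\boldsymbol y-\mu\mathbf 1)'G^{-1}(\boldsymbol y-\mu\mathbf 1),\qquad V(\boldsymbol y)=\frac{c+Q(\boldsymbol y)}{\nu-2+p}.
$$

With $\boldsymbol y_t=(y_t,\dots,y_{t-p+1})$, the linear Student's $t$ autoregression of order $p$ is

$$
y_t=\varphi_0+\sum_{i=1}^q\varphi_iy_{t-i}+\sigma_t\varepsilon_t,\qquad \sigma_t^2=V(\boldsymbol y_{t-1}),\tag{1}
$$

where the $\varepsilon_t$ are independent $t_1(0,1,\nu+p)$ variables. The chain $\boldsymbol y_t$ has stationary distribution $t_p(\mu\mathbf 1,\sigma^2G,\nu)$ (Meitz et al., 2018, Theorem 1). This is a mixture of the distributions $n_p(\mu\mathbf 1,e^xG)$, in which the log-variance $x$ has density

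$$
\rho(x)=\frac{(c/2)^{\nu/2}}{\Gamma(\nu/2)}\exp\Bigl(-\frac{\nu x}{2}-\frac{ce^{-x}}2\Bigr).\tag{2}
$$

Within one window the process therefore looks Gaussian with a constant random variance. The first theorem describes how this variance moves.

**Theorem 1.** *For the stationary process (1), the finite-dimensional distributions of $\sigma^2_{\lfloor p^2u\rfloor}$, $u\ge0$, converge to those of the stationary solution of*

$$
dv_u=2(\nu-2)(\sigma^2-v_u)\,du+2\sqrt2\,v_u\,dB_u,
$$

*where $B$ is a standard Brownian motion.*

Thus a conditional variance with $p$ lags has a memory of order $p^2$. The limit does not involve the autoregressive coefficients.

## 3 Regime durations in the StMAR model

### 3.1 The model

Take $M$ sets of parameters as in Section 2, and add a subscript $m$ to all the notation there. Let $P_m$ be the transition kernel of $\boldsymbol y_t$ under the $m$th autoregression (1), and let $\Pi_m$ be its stationary distribution. Given positive $\alpha_1,\dots,\alpha_M$ with sum one, put

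$$
\Pi=\sum_m\alpha_m\Pi_m,\qquad w_m(\boldsymbol y)=\frac{\alpha_m\Pi_m(\boldsymbol y)}{\Pi(\boldsymbol y)},\qquad P=\sum_mw_mP_m .
$$

In the StMAR($p,M$) model the regime $s_t$ equals $m$ with conditional probability $w_m(\boldsymbol y_{t-1})$, and $y_t$ is then generated by the $m$th autoregression. The chain $\boldsymbol y_t$ has kernel $P$ and stationary distribution $\Pi$ (Meitz et al., 2018, Theorem 2). We consider the stationary process.

When the regimes differ only in $\sigma_m^2$ and $\nu_m$, all of their persistence comes from volatility.

**Theorem 2.** *Suppose that $\varphi_{m,0}$ and $\varphi_m(\cdot)$ do not depend on $m$. Let $\bar\rho=\sum_m\alpha_m\rho_m$, and let $X$ be the stationary solution of*

$$
dX_u=4(\log\bar\rho)'(X_u)\,du+2\sqrt2\,dB_u .
$$

*For $0\le u_1<\dots<u_k$ and $t_i=\lfloor p^2u_i\rfloor$, the pairs $(\log V_1(\boldsymbol y_{t_i-1}),s_{t_i})$ converge jointly in distribution to pairs $(X_{u_i},S_i)$. Given $X$, the $S_i$ are independent, and $S_i=m$ with probability $\alpha_m\rho_m(X_{u_i})/\bar\rho(X_{u_i})$.*

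From now on $M=2$. We say that the model *switches on the time scale* $T_p\to\infty$ if $\|\Pi_1-\Pi_2\|\to2$ and

$$
\sup_{t\ge0}\bigl\|(\Pi_1-\Pi_2)P^t-e^{-t/T_p}(\Pi_1-\Pi_2)\bigr\|\to0.\tag{3}
$$

In this case the finite-dimensional distributions of $s_{\lfloor uT_p\rfloor}$ converge to those of the stationary Markov chain that jumps from 1 to 2 at rate $\alpha_2$ and from 2 to 1 at rate $\alpha_1$. To see this, note that (3) gives

$$
\Pi_mP^t=e^{-t/T_p}\Pi_m+(1-e^{-t/T_p})\Pi+o(1).
$$

Also $\Pi_nw_m\to0$ for $n\ne m$. Hence, if $\boldsymbol y_{t-1}$ has law $\gamma_1\Pi_1+\gamma_2\Pi_2+o(1)$ on some past event, then $\boldsymbol y_t$ has law $\gamma_m\Pi_m+o(1)$ on the intersection of that event with $\{s_t=m\}$. The claim follows by induction.

The limiting durations of the two regimes are therefore exponentially distributed, with means $T_p/\alpha_2$ and $T_p/\alpha_1$ in the original time units. Brief visits to the other regime, which occupy a vanishing fraction of the time, are not counted as ending a regime.

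### 3.2 Regimes with different levels

The main result is the following. The variances and degrees of freedom are unrestricted.

**Theorem 3.** *Suppose that $\varphi_1(\cdot)=\varphi_2(\cdot)$ and $\delta=\varphi_{2,0}-\varphi_{1,0}\neq0$. Let*

$$
\Delta=\frac{|\nu_1-\nu_2|}2,\qquad a_*=\bigl(1+\sqrt{1+\Delta}\bigr)^2,\qquad v_*=\frac{p\,\delta^2}{2a_*\log p}.
$$

*Then the model switches on the time scale*

$$
T_p=p^2\sum_{m=1}^2(1-\alpha_m)\frac{\Gamma(\nu_m/2)}{2\nu_m}\Bigl(\frac{2v_*}{(\nu_m-2)\sigma_m^2}\Bigr)^{\nu_m/2}.\tag{4}
$$

The formula has a simple informal explanation. At the variance $p\delta^2/(2a\log p)$, with $a>\Delta$, a window from the regime with lighter tails is attributed to the other regime with probability about $p^{-(a-\Delta)^2/(4a)}$. By Theorem 1, the variance stays near its current value for about $p$ windows. Switching therefore sets in when $(a-\Delta)^2=4a$, that is, at $a=a_*$. Apart from the factors $1-\alpha_m$, the terms of (4) are the times the two volatility diffusions need to climb to $v_*$. The order of both durations is set by the regime with lighter tails.

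### 3.3 Regimes with different dynamics

**Theorem 4.** *Suppose that $\varphi_1(\cdot)\ne\varphi_2(\cdot)$. Then the model switches on a time scale $T_p$ that satisfies*

$$
\frac{\log T_p}p\to\mathcal J=\max_{0\le\beta\le1}\frac1{4\pi}\int_{-\pi}^{\pi}\log\bigl(\beta|\varphi_1(e^{i\theta})|^2+(1-\beta)|\varphi_2(e^{i\theta})|^2\bigr)d\theta>0 .
$$

The exponent is the information rate of Chernoff (1952) for two Gaussian autoregressions that have these polynomials, *equal* means and *equal* error variances. The actual intercepts and variances do not affect it, however far apart they are.

The proof also covers the Gaussian mixture autoregression with a common polynomial, a common error variance $\sigma^2$, and intercepts that differ by $\delta\ne0$. That model switches on a time scale with

$$
\log T_p\sim p\,\delta^2/(8\sigma^2).\tag{5}
$$

## 4 Example

Let $q=1$, $\sigma_1=\sigma_2=\sigma$ and $\nu_1=\nu_2=4$. If only the intercept switches, (4) becomes

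$$
T_p=\frac{(\delta/\sigma)^4\,p^4}{512(\log p)^2},
$$

to be compared with (5). If $\nu_1$ is raised to 10, then $a_*=9$ and $T_p$ is of order $p^7/(\log p)^5$. If instead the autoregressive coefficients are $\phi$ and $-\phi$ with $\phi\neq0$, the maximum in Theorem 4 is at $\beta=1/2$. Then $T_p=(1+\phi^2)^{p/2+o(p)}$, whatever the other parameters are.

These statements are asymptotic. We have not bounded the error in (3), and do not claim that (4) is accurate at small orders.

## Appendix

### Properties of the component models

**Latent variables.** Let $E_{m,x}$ denote expectation for the stationary *Gaussian* autoregression with the intercept and polynomial of regime $m$ and error variance $e^x$. Let $P_{m,x}$ be its kernel and $\Pi_{m,x}=n_p(\mu_m\mathbf 1,e^xG_m)$ its stationary distribution. Then

$$
\Pi_m=\int\Pi_{m,x}\,\rho_m(x)\,dx=\frac{\Gamma((p+\nu_m)/2)\,c_m^{\nu_m/2}}{\pi^{p/2}\,\Gamma(\nu_m/2)\det(G_m)^{1/2}}\,(c_m+Q_m)^{-(p+\nu_m)/2}.\tag{A1}
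$$

Here $\det G_m$ does not depend on $p$, and the eigenvalues of $G_m$ lie in a fixed compact subset of $(0,\infty)$.

Give $(m,x,\boldsymbol y)$ the joint density $\alpha_m\rho_m(x)\Pi_{m,x}(\boldsymbol y)$. Given $\boldsymbol y$, the index $m$ has probability $w_m(\boldsymbol y)$. Given also $m$, the variable $e^{-x}(c_m+Q_m)$ is $\chi^2_{p+\nu_m}$. We call this conditional law the posterior. Averaging $P_{m,x}$ over it gives $P$, and averaging over $x$ alone gives $P_m$.

Consequently, one can attach a variable $x_1$ to the regime $s_1$ of the stationary StMAR process so that $(s_1,x_1)$ has density $\alpha_m\rho_m(x)$. Given $(s_1,x_1)=(m,x)$, the pair $(\boldsymbol y_0,\boldsymbol y_1)$ is distributed as under $E_{m,x}$.

**Quadratic forms.** Drop the subscript $m$. Write $e_t=y_t-\varphi_0-\sum_i\varphi_iy_{t-i}$ and $\boldsymbol u_t=(y_t-\mu,\dots,y_{t-q+1}-\mu)$. Then $\boldsymbol u_t=\Phi\boldsymbol u_{t-1}+\imath e_t$, where $\Phi$ is the $q\times q$ companion matrix. Put

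$$
\Sigma=\sum_{k\ge0}\Phi^k\imath\imath'\Phi'^k,\qquad R(\boldsymbol u)=\boldsymbol u'\Sigma^{-1}\boldsymbol u,\qquad \bar R(\boldsymbol u)=\sum_{k\ge0}R(\Phi^k\boldsymbol u).
$$

The prediction error decomposition gives

$$
Q(\boldsymbol y_t)=\sum_{j=0}^{p-q-1}e_{t-j}^2+R(\boldsymbol u_{t-p+q}).\tag{A2}
$$

Define

$$
W(\boldsymbol y_t)=\sum_{j=0}^{p-q-1}(p-q-j)e_{t-j}^2+\sum_{j=1}^{p-q}R(\boldsymbol u_{t-j})+\bar R(\boldsymbol u_t),\qquad Z=\log(2W/p^2).
$$

Since $\bar R(\imath)=q$, we have $\bar R(\Phi\boldsymbol u+\imath e)=\bar R(\boldsymbol u)-R(\boldsymbol u)+2e\,\boldsymbol k'\boldsymbol u+qe^2$ for a vector $\boldsymbol k$ that does not depend on $p$. Taking differences term by term gives

$$
W(\boldsymbol y_{t+1})-W(\boldsymbol y_t)=p\,e_{t+1}^2-Q(\boldsymbol y_t)+2e_{t+1}\boldsymbol k'\boldsymbol u_t.\tag{A3}
$$

Call a quantity *negligible* if it is $O(p^{-k})$ for every $k$, uniformly in the range under discussion. Under $E_{m,x}$, the laws of $e^{-x}Q/p-1$ and $2e^{-x}W/p^2-1$ do not depend on $x$. By the inequalities of Rosenthal and Minkowski, both variables are $O(p^{-1/2})$ in every $L^k$. Hence, outside an event of negligible probability,

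$$
|e^{-x}Q/p-1|\le p^{-2/5},\qquad|Z-x|\le p^{-2/5},\qquad|\boldsymbol k'\boldsymbol u|\le p^{1/20}e^{x/2}.\tag{A4}
$$

By (2), the set $\{e^x<p^{-1/10}\}$ has negligible $\rho$–measure.

**Hellinger distances.** For kernels $K,K'$ with one-step densities $k,k'$, let $\mathsf H^2(K,K')=\int(\sqrt k-\sqrt{k'})^2$, a function of the current state. It is convex in each argument, and the Cauchy–Schwarz inequality gives

$$
|Kg-K'g|\le\mathsf H(K,K')\,(2Kg^2+2K'g^2)^{1/2}.\tag{A5}
$$

For $n_1(a,v)$ and $n_1(a',v')$, the squared distance is at most a constant times $(a-a')^2/v+\log^2(v/v')$. Convexity, the form of the posterior and the triangle inequality give

$$
\begin{aligned}
\mathsf H^2(P_{m,x},P_m)&\le C\{p^{-1}+(\log V_m-x)^2\},\\
\mathsf H^2(P_1,P_2)&\le C\{p^{-1}+\log^2(V_1/V_2)+V_1^{-1}\}\quad\text{if }\varphi_1(\cdot)=\varphi_2(\cdot).
\end{aligned}\tag{A6}
$$

## Supplementary material: Proofs

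Throughout, $p$ is sufficiently large and $C$ denotes constants that do not depend on $p$.

### S.1 Volatility within a regime

Define

$$
\mathcal L_mF=4\rho_m^{-1}(\rho_mF')'=4F''+(2c_me^{-x}-2\nu_m)F'.
$$

The first lemma allows test functions that vary up to variances of order $p$, as the proof of Theorem 3 requires.

**Lemma 1.** *Fix $K$. Uniformly over $F\in C^3$ with $F'$ supported in $[-K,\log p]$ and $|F^{(j)}(x)|\le Ke^{\nu_mx/2}$ for $j=1,2,3$,*

$$
\int E_{m,x}\bigl|p^2(P_m-I)F(Z_m)-\mathcal L_mF(x)\bigr|\,\rho_m(x)\,dx\to0 .
$$

*Proof.* Drop the subscript $m$. The expression inside the expectation is bounded by a power of $p$. We may therefore assume (A4) and $e^x\ge p^{-1/10}$, so that $V=e^x(1+O(p^{-2/5}))$.

One step of (1) changes $Z$ to $Z+\log(1+\zeta)$. By (A3) and the identity $pV-Q=c-(\nu-2)V$,

$$
\zeta=2p^{-2}e^{-Z}\bigl\{pV(\varepsilon^2-1)+c-(\nu-2)V+2V^{1/2}\varepsilon\,\boldsymbol k'\boldsymbol u\bigr\}.
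$$

Every fixed moment of $\varepsilon\sim t_1(0,1,\nu+p)$ is eventually bounded. Restricting to $|\varepsilon|\le p^{1/20}$ thus causes negligible errors, and then $|\zeta|\le Cp^{-9/10}$. If $x\notin[-K-1,\log p+1]$, both the increment of $F(Z)$ and $\mathcal LF(x)$ now vanish.

For the remaining $x$, integration over $\varepsilon$ gives

$$
p^2E\zeta=2ce^{-x}-2(\nu-2)+O(p^{-2/5}),\qquad p^2E\zeta^2=8+O(p^{-2/5}),\qquad p^2E|\zeta|^3=O(p^{-1}).
$$

The increment of $F(Z)$ is $F'(Z)\zeta+\frac12(F''-F')(Z)\zeta^2+O(e^{\nu x/2}|\zeta|^3)$. Using $|Z-x|\le p^{-2/5}$, we obtain

$$
p^2(P_m-I)F(Z)=\mathcal LF(x)+O(p^{-2/5}e^{\nu x/2}).
$$

As $\rho(x)\le Ce^{-\nu x/2}$, the error integrates to $O(p^{-2/5}\log p)$. ∎

**Proof of Theorems 1 and 2.** Here $Z=Z_m$ and $\Pi_{m,x}$ do not depend on $m$. The operator $\mathcal LF=4\bar\rho^{-1}(\bar\rho F')'$ on $C_c^\infty(\mathbb R)$ is essentially self-adjoint in $L^2(\bar\rho)$, as it is for every smooth positive density (Bakry et al., 2014, Section 3.2). Its closure generates the semigroup of $X$.

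Define a contraction $J_p:L^2(\bar\rho)\to L^1(\Pi)$ by $J_pg=E[g(x_1)\mid\boldsymbol y_0]$. Given $x_1$, the regime $s_1$ is independent of $\boldsymbol y_0$, and $E[\mathcal L_{s_1}F(x_1)\mid x_1]=\mathcal LF(x_1)$. For $F\in C_c^\infty$, (A4) and Lemma 1 therefore give

$$
F(Z)-J_pF\to0,\qquad p^2(P-I)F(Z)-J_p\mathcal LF\to0\qquad\text{in }L^1(\Pi).
$$

By Ethier and Kurtz (1986, Theorem 1.6.5), such an approximation on a core implies that $P^{n}J_pg-J_pe^{u\mathcal L}g\to0$ in $L^1(\Pi)$ whenever $g\in L^2(\bar\rho)$ and $n/p^2\to u$.

Both $\log V_1(\boldsymbol y_0)$ and $\log V_1(\boldsymbol y_1)$ estimate $x_1$ consistently, and $(x_1,\boldsymbol y_1)$ has the same law as $(x_1,\boldsymbol y_0)$. Thus $J_pg(\boldsymbol y_1)-g(x_1)\to0$ in $L^1$ for bounded continuous $g$, and by approximation for all bounded $g$. For bounded continuous $\phi$ it follows that

$$
E\bigl[\phi(\log V_1(\boldsymbol y_0),s_1)\,J_pg(\boldsymbol y_1)\mid\boldsymbol y_0\bigr]-J_p(\bar\phi g)\to0\quad\text{in }L^1(\Pi),
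$$

where $\bar\phi=\sum_m\phi(\cdot,m)\alpha_m\rho_m/\bar\rho$. Applying this limit and the semigroup limit alternately, backwards from $t_k$, proves Theorem 2. Theorem 1 is the case $M=1$, with Itô's formula applied to $v=e^X$. ∎

### S.2 An energy bound

For $|f|\le1$ put

$$
h_t=P^tf,\qquad H_{m,t}(x)=\Pi_{m,x}h_t,\qquad \mathcal E_t=E\{h_t(\boldsymbol y_1)-h_{t+1}(\boldsymbol y_0)\}^2=\Pi h_t^2-\Pi h_{t+1}^2 .
$$

Define also

$$
\mathcal E_t(m,x)=E_{m,x}\{h_t(\boldsymbol y_1)-h_{t+1}(\boldsymbol y_0)\}^2+\Pi_{m,x}(Ph_t^2-h_{t+1}^2).
$$

Telescoping and the latent variable representation give

$$
\sum_{t\ge0}\mathcal E_t\le1,\qquad\sum_m\alpha_m\int\mathcal E_t(m,x)\rho_m(x)\,dx=2\mathcal E_t.\tag{A7}
$$

All estimates below are uniform in $f$.

### S.3 Proof of Theorem 3

Label the regimes so that $\nu_1\ge\nu_2$. Write $\bar m=3-m$, $x_*=\log v_*$ and

$$
a=a(x)=\frac{p\delta^2e^{-x}}{2\log p}=a_*e^{x_*-x},\qquad\beta=a_*^{-1/2},\qquad\kappa=\beta(1-\beta).
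$$

Since $a_*-\Delta=2\sqrt{a_*}$, we have $\kappa a_*-\beta\Delta=1$. With $\tau_m=1/(2\nu_m\rho_m(x_*))$, formula (4) reads

$$
T_p\sim p^2(\alpha_2\tau_1+\alpha_1\tau_2)\asymp p^2(p/\log p)^{\nu_1/2}.
$$

Fix $L\ge1$. Fix also $\epsilon\in(0,1)$ so small that $a>\Delta$ and $\kappa(a_*-a)\le1/2$ on the band $\mathcal I=[x_*-2\epsilon,x_*+2\epsilon]$. The constants $C$ may depend on $L$ but not on $\epsilon$. The $o(\cdot)$ terms may depend on both.

Lemma 2 will show that switching below the band can be ignored. Lemma 3 shows that $H_{m,t}$ varies little across the band. Lemma 4 shows that $H_{1,t}$ and $H_{2,t}$ agree on average in its upper part.

**Lemma 2.** *If $p^{-1/10}\le e^x\le p^{3/4}$, then $\Pi_{m,x}w_{\bar m}$ is negligible. If $p^{3/4}\le e^x\le p$, then*

$$
\Pi_{m,x}w_{\bar m}\le Cp^{-1-\kappa(a-a_*)}+\text{negligible},
$$

*and $\mathsf H^2(P_1,P_2)\le Ce^{-x}$ outside a set of negligible $\Pi_{m,x}$–probability.*

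*Proof.* By (A1),

$$
\log\frac{w_{\bar m}}{w_m}=\frac{\nu_m-\nu_{\bar m}}2\log\frac{c_m+Q_m}p-\frac{p+\nu_{\bar m}}2\log\frac{c_{\bar m}+Q_{\bar m}}{c_m+Q_m}+O(1).\tag{A8}
$$

Under $\Pi_{m,x}$ we have $Q_{\bar m}-Q_m=e^x(\lambda^2-2\lambda N)$, where $N$ is standard normal and, by (A2),

$$
\lambda^2=e^{-x}(\mu_1-\mu_2)^2\,\mathbf 1'G^{-1}\mathbf 1=e^{-x}(p\delta^2+O(1)).
$$

We may assume (A4) and $|N|\le p^{1/20}$.

In the first range $\lambda\ge p^{1/8}/C$. The last ratio in (A8) is then at least $1+p^{-3/4}/C$, and so $w_{\bar m}\le\exp(-p^{1/4}/C)$.

In the second range $|\lambda^2-2\lambda N|\le Cp^{1/4}$. Thus $V_1/V_2=1+O(p^{-3/4})$, and (A6) gives the Hellinger bound. Expanding the logarithm in (A8) gives

$$
\log(w_{\bar m}/w_m)\le\Delta\log p+\lambda N-\lambda^2/2+C.
$$

Now use $w_{\bar m}\le(w_{\bar m}/w_m)^\beta$ and $\lambda^2=2a\log p+o(1)$. The expectation is at most $Cp^{\beta\Delta-\kappa a}=Cp^{-1-\kappa(a-a_*)}$. ∎

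In particular $\Pi_mw_{\bar m}\to0$, so that $\|\Pi_1-\Pi_2\|\to2$.

**Lemma 3.** *For $m=1,2$,*

$$
\sum_{t\le LT_p}\int_{\mathcal I}|H'_{m,t}(x)|\,dx\le C\sqrt\epsilon\,T_p .
$$

*Proof.* Fix $x\in\mathcal I$ and work under $E_{m,x}$. Let $\xi_j=e^{-x/2}e_j$ and $S_k=\frac12\sum_{j=1}^k(\xi_j^2-1)$. By (A2), the score of $\boldsymbol y_{2p}$ with respect to $x$ is

$$
S_{2p}-S_{p+q}+\tfrac12(R(\boldsymbol z)-q),\qquad \boldsymbol z=\sum_{k\ge0}\Phi^k\imath\,\xi_{p+q-k}.
$$

Gaussian conditioning gives, for $k\ge0$,

$$
E_{m,x}[\xi_{p+q-k}^2-1\mid\boldsymbol y_{2p}]=(\boldsymbol z'\Sigma^{-1}\Phi^k\imath)^2-R(\Phi^k\imath).
$$

These terms decay geometrically in $L^2$ and sum to $R(\boldsymbol z)-q$. Hence the score differs negligibly from $E_{m,x}[S_{2p}\mid\boldsymbol y_{2p}]$.

Put $D_k=h_{t+2p-k}(\boldsymbol y_k)-h_{t+2p-k+1}(\boldsymbol y_{k-1})$. The sequence $S_k$ is a martingale independent of $\boldsymbol y_0$. Up to a negligible error, therefore,

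$$
H'_{m,t}(x)=E_{m,x}\bigl[S_{2p}\{h_t(\boldsymbol y_{2p})-h_{t+2p}(\boldsymbol y_0)\}\bigr]=\sum_{k=1}^{2p}E_{m,x}\bigl[\tfrac12(\xi_k^2-1)D_k+S_{k-1}D_k\bigr].
$$

The first part of the $k$th term is at most $\mathcal E_{t+2p-k}(m,x)^{1/2}$ in absolute value.

For the second part, note that $D_k$ has conditional mean zero under the kernel $P$. By (A5) and Hölder's inequality, this part is at most

$$
\bigl\{E_{m,x}S_{k-1}^4\cdot E_{m,x}\mathsf H^4(P_{m,x},P)\bigr\}^{1/4}\bigl\{2\mathcal E_{t+2p-k}(m,x)\bigr\}^{1/2}
$$

in absolute value. Here $E_{m,x}S_{k-1}^4\le Cp^2$ and

$$
\mathsf H^2(P_{m,x},P)\le2\mathsf H^2(P_{m,x},P_m)+2w_{\bar m}\mathsf H^2(P_1,P_2).
$$

Since $e^{-x}Q_m$ is $\chi^2_p$, we have $E_{m,x}(\log V_m-x)^4\le Cp^{-2}$. By (A6), Lemma 2 and the choice of $\epsilon$,

$$
E_{m,x}\mathsf H^4(P_{m,x},P)\le Cp^{-2}+Ce^{-2x}p^{-1/2}\le Cp^{-2}.
$$

Consequently

$$
H'_{m,t}(x)^2\le Cp\sum_{k=0}^{2p-1}\mathcal E_{t+k}(m,x)+\text{negligible}.
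$$

On $\mathcal I$ we have $1/\rho_m\le CT_p/p^2$. By (A7), $\sum_{t\le LT_p}\int_{\mathcal I}(H'_{m,t})^2\le CT_p$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *Let $\psi_+$ be the uniform density on $[x_*+\epsilon,x_*+2\epsilon]$. Uniformly in $n\le LT_p$,*

$$
\sum_{t<n}\int(H_{1,t}-H_{2,t})\,\psi_+\,dx=o(T_p).
$$

*Proof.* We construct a passage from regime 1 to regime 2 in $3p$ steps and bound its likelihood ratio.

Draw $x$ from $\psi_+$ and set $b=(a-\Delta)/(2a)\in(0,1/2]$. The function $ab^2=(a-\Delta)^2/(4a)$ increases for $a>\Delta$ and equals one at $a_*$. Hence $ab^2\le1-2\gamma$ for some $\gamma=\gamma(\epsilon)>0$. Let $b_t=0$ for $t\le0$, $b_t=b$ for $1\le t\le p$, and $b_t=1$ for $t>p$. Draw $\boldsymbol y_0$ from $\Pi_{1,x}$ and generate

$$
y_t=\varphi_{1,0}+\delta b_t+\sum_{i=1}^q\varphi_{1,i}y_{t-i}+e^{x/2}\xi_t,\qquad1\le t\le3p,
$$

with independent standard normal $\xi_t$. Call the resulting law $\Lambda$.

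Given $x$, this path is a stationary Gaussian autoregression plus a bounded deterministic sequence. For $t>2p$ its mean differs from $\mu_2$ by an amount exponentially small in $p$. So the conditional law of $\boldsymbol y_{3p}$ is within $o(1)$ of $\Pi_{2,x}$ in total variation.

*The mixing weights under $\Lambda$.* Given $x$, each $e^{-x}Q_m(\boldsymbol y_t)$ is noncentral $\chi_p^2$ with noncentrality $O(\log p)$. Let $\bar b_t=p^{-1}\sum_{j=0}^{p-1}b_{t-j}$. By (A2),

$$
e^{-x}(Q_2-Q_1)(\boldsymbol y_t)=2a(1-2\bar b_t)\log p-2\lambda N_t+o(1),
$$

where $N_t$ is standard normal and $\lambda^2=O(\log p)$. Thus (A8) gives

$$
\frac{\log(w_2/w_1)(\boldsymbol y_t)}{\log p}-2a(\bar b_t-b)\to0
$$

in probability, uniformly in $t$ and $x$. As a function of $t/p$, the difference $\bar b_t-b$ is piecewise linear, negative for $t<p$ and positive for $t>p$. It follows that

$$
\frac1p\sum_{t=1}^{3p}\bigl\{w_1(\boldsymbol y_{t-1})b_t^2+w_2(\boldsymbol y_{t-1})(1-b_t)^2\bigr\}-b^2\to0\quad\text{in }L^1(\Lambda).\tag{A9}
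$$

*The likelihood ratio.* Let $\ell_t$ be the logarithm of the ratio of the conditional densities of $y_t$ under $\Lambda$ and under $P$. Let $\langle\cdot\rangle$ denote the average over $(m',x')$ drawn from the posterior given $\boldsymbol y_{t-1}$. Put $r=e^{x-x'}$ and $\eta=\delta e^{-x/2}(b_t-1_{\{m'=2\}})$. Since $P=\langle P_{m',x'}\rangle$, Jensen's inequality gives

$$
\ell_t\le\tfrac12\langle r-1-\log r\rangle+\tfrac12\langle r\eta^2\rangle+\xi_t\langle r\eta\rangle+\tfrac12(\xi_t^2-1)\langle r-1\rangle .
$$

For either value of $m'$, $r$ is an independent $\chi^2_{p+\nu_{m'}}$ variable divided by $e^{-x}(c_{m'}+Q_{m'})$. Bounding the weights $w_{m'}$ by one, we obtain $E_\Lambda\langle(r-1)^4\rangle=O(p^{-2})$ and $E_\Lambda\langle r^{-2}\rangle=O(1)$. Also $0\le r-1-\log r\le(r-1)^2/r$ and $\eta^2=O(p^{-1}\log p)$.

Now sum over $t\le3p$. The first terms contribute $O(1)$ in mean. The last two form a martingale with variance $O(\log p)$. In the second terms, replacing $r$ by one costs $o(1)$ in mean, and (A9) then applies. Therefore, with $\Lambda$–probability tending to one,

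$$
\sum_t\ell_t\le(ab^2+\gamma/2)\log p\le(1-3\gamma/2)\log p .
$$

*Conclusion.* Let $\mathbb P$ be the law under which $(m,x,\boldsymbol y_0)$ has density $\alpha_m\rho_m\Pi_{m,x}$ and the path then evolves by $P$. Under $\mathbb P$ the path is the stationary StMAR process. Setting $m=1$ under $\Lambda$, we have

$$
\frac{d\Lambda}{d\mathbb P}=\frac{\psi_+(x)}{\alpha_1\rho_1(x)}\exp\Bigl(\sum_t\ell_t\Bigr)\le p^{\nu_1/2+1-\gamma}
$$

with $\Lambda$–probability tending to one. Under $\mathbb P$, the difference $h_t(\boldsymbol y_{3p})-h_{t+3p}(\boldsymbol y_0)$ is a sum of martingale differences and has second moment $\sum_{k<3p}\mathcal E_{t+k}$. Taking its expectation under $\Lambda$ gives

$$
\Bigl|\int(H_{2,t}-H_{1,t+3p})\psi_+\,dx\Bigr|\le o(1)+\Bigl(p^{\nu_1/2+1-\gamma}\sum_{k<3p}\mathcal E_{t+k}\Bigr)^{1/2}.
$$

By (A7), the sum over $t<n$ is at most $o(T_p)+(3LT_p\,p^{\nu_1/2+2-\gamma})^{1/2}=o(T_p)$. Replacing $H_{1,t+3p}$ by $H_{1,t}$ changes the sum of the integrals by at most $6p$. ∎

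**Proof of Theorem 3.** Let $\psi$ be a smooth density supported in $[x_*-2\epsilon,x_*-\epsilon]$, obtained by translating a fixed density. Let $\psi_m$ be a fixed smooth density with compact support and $\int|\psi_m-\rho_m|\le\epsilon$. Define

$$
U_m(x)=\int_x^\infty\frac1{4\rho_m(z)}\int_{-\infty}^z(\psi_m-\psi)(z')\,dz'\,dz .
$$

Then $\rho_m\mathcal L_mU_m=\psi-\psi_m$, and $U_m$ satisfies the conditions of Lemma 1. It vanishes for $x\ge x_*-\epsilon$. By (2), $0\le U_m\le(1+o(1))\tau_m$ everywhere, and $U_m\ge(e^{-\nu_m\epsilon}-o(1))\tau_m$ on compact sets.

Let $\check Z_m(\boldsymbol y)$ be $Z_m$ evaluated at $\boldsymbol y$ in reverse order, and write $\check U_m=U_m(\check Z_m)$. Set

$$
A_t=\Pi_1(\check U_1h_t)-\Pi_2(\check U_2h_t),\qquad d_t=(\Pi_1-\Pi_2)h_t .
$$

We evaluate $A_n-A_0$ in two ways.

First, $\check Z_m$ is tight under $\Pi_m$, so $\Pi_m|\check U_m-\tau_m|\le C\epsilon\tau_m$. By stationarity, $\Pi_1h_t=\Pi f+\alpha_2d_t$ and $\Pi_2h_t=\Pi f-\alpha_1d_t$. Hence

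$$
\bigl|p^2(A_n-A_0)-T_p(d_n-d_0)\bigr|\le C\epsilon T_p.\tag{A10}
$$

Second, write $h_{t+1}-h_t=(P_m-I)h_t+(P-P_m)h_t$. The law of $p+1$ consecutive observations of regime $m$ is invariant under reversal of their order, and so is $\Pi_{m,x}$. The adjoint of $P_m$ in $L^2(\Pi_m)$ is therefore $P_m$ conjugated by the reversal. Lemma 1 gives

$$
p^2\,\Pi_m\bigl(\check U_m(P_m-I)h_t\bigr)=\int(\psi-\psi_m)H_{m,t}\,dx+o(1).
$$

Since $P-P_m=w_{\bar m}(P_{\bar m}-P_m)$, it follows that

$$
\Bigl|p^2(A_{t+1}-A_t)+d_t-\int(H_{1,t}-H_{2,t})\psi\,dx-\Xi_t\Bigr|\le C\epsilon,\tag{A11}
$$

where

$$
\Xi_t=p^2\int\Bigl(\frac{\check U_1}{\alpha_1}+\frac{\check U_2}{\alpha_2}\Bigr)w_1w_2\,(P_2-P_1)h_t\,d\Pi .
$$

To bound $\Xi_t$, apply (A5) at the state $\boldsymbol y$ to $g=h_t-h_{t+1}(\boldsymbol y)$, and use $w_1w_2(P_1g^2+P_2g^2)\le Pg^2$. The Cauchy–Schwarz inequality yields $|\Xi_t|\le CT_p(\Omega\,\mathcal E_t)^{1/2}$, where

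$$
\Omega=\int E_{1,x}\bigl[w_2\,\mathsf H^2(P_1,P_2);\ \min(\check Z_1,\check Z_2)\le x_*-\epsilon\bigr]\rho_1(x)\,dx .
$$

The functions $W_1$ and $W_2$ are the same nonnegative quadratic form evaluated at $\boldsymbol y-\mu_1\mathbf 1$ and $\boldsymbol y-\mu_2\mathbf 1$. Its value at $\mathbf 1$ is $O(p^2)$, so $|e^{\check Z_1/2}-e^{\check Z_2/2}|\le C$. By (A4), the range $x\ge x_*-\epsilon/2$ therefore contributes negligibly to $\Omega$. So does the range $e^x\le p^{3/4}$, by Lemma 2 and the remark after (A4). In the remaining range, Lemma 2 and the change of variable from $x$ to $a$ give the bound

$$
Cp^{-2-\nu_1/2}(\log p)^{1+\nu_1/2}\int_{a_*e^{\epsilon/2}}^\infty a^{\nu_1/2}p^{-\kappa(a-a_*)}\,da=o(1/T_p).
$$

By (A7), $\sum_{t\le LT_p}|\Xi_t|\le CT_p(T_p\Omega)^{1/2}=o(T_p)$.

Now sum the expression in (A11) over $t<n\le LT_p$. Both $\psi$ and $\psi_+$ are supported in $\mathcal I$. By Lemma 3, replacing $\psi$ by $\psi_+$ costs at most $C\sqrt\epsilon\,T_p$, and Lemma 4 then applies. Comparison with (A10) gives

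$$
\Bigl|d_n-d_0+\frac1{T_p}\sum_{t<n}d_t\Bigr|\le C\sqrt\epsilon,\qquad n\le LT_p .
$$

By the discrete Gronwall inequality, $|d_n-(1-1/T_p)^nd_0|\le C\sqrt\epsilon$ in this range. As $\epsilon$ is arbitrary and the bound is uniform in $f$, (3) holds with the supremum restricted to $t\le LT_p$. The restriction can be removed because $\|(\Pi_1-\Pi_2)P^t\|$ is nonincreasing in $t$ and $L$ is arbitrary. ∎

### S.4 Proof of Theorem 4

Let $\omega_p=\int\min(\Pi_1,\Pi_2)\,d\boldsymbol y$.

*Step 1: $p^{-1}\log\omega_p\to-\mathcal J$.* Put $\mathbf K_\beta=\beta G_1^{-1}+(1-\beta)G_2^{-1}$ and $g_p(\beta)=(2p)^{-1}\log\det\mathbf K_\beta$. Let $g(\beta)$ be the function maximized in the theorem.

By (A2), $G_m^{-1}$ differs from the Toeplitz matrix with symbol $|\varphi_m(e^{i\theta})|^2$ by a matrix of rank at most $2q$. Szegő's theorem states that $p^{-1}\log\det$ of a Toeplitz matrix with a positive continuous symbol tends to the mean of the logarithm of the symbol (Grenander and Szegő, 1958). Together with eigenvalue interlacing, it gives $g_p\to g$. The convergence is uniform because the $g_p$ are uniformly Lipschitz.

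Both polynomials equal one at zero and have no zeros in the closed unit disc. Hence $g(0)=g(1)=0$, and their moduli on the circle are not identical. Thus $g$ is strictly concave and $\mathcal J>0$. For large $p$, the maximizer $\beta$ of $g_p$ is therefore interior. Write $\mathbf K=\mathbf K_\beta$. The first order condition gives $\operatorname{tr}(G_m^{-1}\mathbf K^{-1})=p$ for $m=1,2$.

Let $c=\min c_m$ and $\nu=\min\nu_m$. By (A1),

$$
\min(\Pi_1,\Pi_2)\le p^C\,\Gamma(p/2)\pi^{-p/2}\bigl(c+\beta Q_1+(1-\beta)Q_2\bigr)^{-(p+\nu)/2}.
$$

Completing the square and integrating gives $\omega_p\le p^C\det(\mathbf K)^{-1/2}=e^{-p\mathcal J+o(p)}$.

For the lower bound, let $\boldsymbol y$ have density $\phi=n_p(\mathbf 0,p\mathbf K^{-1})$. The trace identities and the bounds on the eigenvalues show that $Q_m(\boldsymbol y)/p^2\to1$ in probability for both $m$. By (A1) and Stirling's formula,

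$$
p^{-1}\log\Pi_m(\boldsymbol y)+\tfrac12\log(2\pi ep)\to0,\qquad p^{-1}\log\phi(\boldsymbol y)+\tfrac12\log(2\pi ep)\to\mathcal J
$$

in probability. Hence $\omega_p=E_\phi[\min(\Pi_1,\Pi_2)/\phi]\ge e^{-p\mathcal J-o(p)}$.

*Step 2: $\sum_t\operatorname{Var}_{\Pi_m}(h_t)\le Cp^3$.* The maximal correlation between two jointly Gaussian vectors equals their first canonical correlation (Kolmogorov and Rozanov, 1960). For $\boldsymbol y_0$ and $\boldsymbol y_{2p}$ under $E_{m,x}$, it does not depend on $x$ and tends to zero. Hence

$$
\operatorname{Var}_{\Pi_{m,x}}(h_t)\le2E_{m,x}\{h_t(\boldsymbol y_{2p})-h_{t+2p}(\boldsymbol y_0)\}^2\le4p\sum_{k<2p}\mathcal E_{t+k}(m,x).
$$

The Fisher information for $x$ in $\Pi_{m,x}$ is $p/2$, so $H'_{m,t}(x)^2\le(p/2)\operatorname{Var}_{\Pi_{m,x}}(h_t)$. Every log-concave density $\rho$ on $\mathbb R$ satisfies a Poincaré inequality $\operatorname{Var}_\rho(H)\le C\int(H')^2\rho$ (Bobkov, 1999), and $\rho_m$ is log-concave. Decomposing the variance conditionally on $x$, we obtain

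$$
\operatorname{Var}_{\Pi_m}(h_t)\le Cp\int\operatorname{Var}_{\Pi_{m,x}}(h_t)\,\rho_m(x)\,dx.
$$

The claim follows from (A7).

*Step 3: reduction to two states.* Since $\Pi_mP_m=\Pi_m$, we have $\|\Pi_mP-\Pi_m\|\le2\Pi_mw_{\bar m}\le C\omega_p$. Let $n=p^4$. By Step 2, some $t\le n$ has $\operatorname{Var}_{\Pi_m}(h_t)\le C/p$. Consequently

$$
\Pi_m|h_n-\Pi_mf|\le\Pi_mP^{n-t}|h_t-\Pi_mf|\le Cp^{-1/2}+Cn\omega_p\to0 .
$$

Thus $P^nf-\sum_m(\Pi_mf)w_m\to0$ in $L^1(\Pi)$, uniformly in $f$.

Let $\chi=\Pi_1-\Pi_2$ and $r(t)=\chi P^tw_1\in[-1,1]$. The measure $\chi P^t$ has total mass zero, and its density with respect to $\Pi$ is bounded by $1/\min\alpha_m$. Integrating the last limit against it, and using $\|\chi P^{t+n}-\chi P^t\|\le Cn\omega_p$, gives

$$
\sup_t\|\chi P^t-r(t)\chi\|\to0.\tag{A12}
$$

In particular $r(t+s)=r(t)r(s)+o(1)$, uniformly in $s$ and $t$.

*Step 4: the time scale.* Define $T_p=\min\{t:r(t)\le e^{-1}\}$. We have $r(0)\to1$ and $|r(t+1)-r(t)|\le C\omega_p$, so $T_p\ge1/(C\omega_p)$.

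For an upper bound take $f=w_1$. Integrating the inequality $r(t)^2\le2\sum_m(h_t-\Pi_mh_t)^2$ against $\min(\Pi_1,\Pi_2)$ gives

$$
\omega_p\,r(t)^2\le2\sum_m\operatorname{Var}_{\Pi_m}(h_t).
$$

By Step 2, $T_p\le Cp^3/\omega_p$. Step 1 now shows that $p^{-1}\log T_p\to\mathcal J$ and $\|\chi\|\to2$.

Finally, fix an integer $k$ and let $l=\lfloor(T_p-1)/k\rfloor$. For $s\le l$ we have $r(s)>0$ and $r(s)^k=r(ks)+o(1)$. Hence $e^{-1/k}-o(1)\le r(s)\le1$, and $r(l)\to e^{-1/k}$. Writing $t=jl+s$, we find that $|r(t)-e^{-t/T_p}|\le1/k+o(1)$, uniformly for $t\le LT_p$. Since $k$ and $L$ are arbitrary, (A12) and the monotonicity of $\|\chi P^t\|$ give (3). ∎

For the Gaussian model in (5), $x$ is a constant. Steps 2–4 hold with the integration over $x$ omitted. The overlap $\omega_p$ is the probability that a standard normal variable exceeds $(p\delta^2+O(1))^{1/2}/(2\sigma)$ in absolute value, which gives (5).
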